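# Characterizing the Payoff Uncertainty That Yields Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper rationalizability has been characterized by incomplete information, with a mistake explained by a utility function close to the original one. Those utility functions are defined on pairs of strategies. We ask what happens in a finite game tree when they must be defined on terminal nodes. The equivalence then fails for every symmetric norm, and even backward induction can fail. We give two characterizations of when backward induction survives in all perfect-information games, chance moves allowed, that have a unique backward induction solution. First, in the two-person probabilistic epistemic model, nearest utility functions under a symmetric norm yield backward induction if and only if the norm is, modulo constants, a multiple of the supremum norm. Second, vanishing i.i.d. private shocks to terminal payoffs, with a continuous distribution supported on an unbounded interval, yield backward induction if and only if an explicit tail condition holds. Under that condition they yield sequential equilibrium in every finite game with perfect recall. The Euclidean distance fails the first test. Normal, logistic and Gumbel shocks fail the second.

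## 1 Introduction

A player who sees her opponent make a bad move can think that he slipped, or that his utilities are not what she supposed. *Proper rationalizability* (Schuhmacher, 1999, Asheim, 2001), which descends from Myerson's (1978) proper equilibrium, takes the first view: a worse choice is infinitely less likely than a better one. One of its main attractions is that it gives backward induction in generic games with perfect information.

Perea and Roy (2017) showed that the second view leads to the same concept. Each choice is explained by the nearest utility function that makes it optimal, and farther functions are deemed much less likely. Liu (2018) gave a lexicographic counterpart. She uses the Euclidean distance for convenience and observes that other distances serve equally well.

In both papers a utility function assigns a number to each pair of choices. If the game comes from a tree, such a function may assign different numbers to two pairs that lead to the same terminal node. It then does not describe a preference over outcomes. We therefore ask: *if the alternative utilities must be defined on terminal nodes, does the equivalence survive, and does the distance matter?* Two examples show what can go wrong.

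**Example 1.1 (Properness is lost).** Chance selects *left* with probability $3/4$ and *right* with probability $1/4$. Player 1 sees the state and decides whether to enter. Staying out gives him $0$. Entering gives him $-1$ in *left* and $-2$ in *right*. Player 2 sees only whether he entered. After entry she guesses the state, receiving $1$ if she is correct and $0$ otherwise.

Entering only in *right* costs $1/2$ in expectation, and entering only in *left* costs $3/4$. So proper rationalizability makes her guess *right*. But entry in *left* can be explained by half as large a change of terminal payoffs, so the nearest explanation makes her guess *left*.

**Example 1.2 (Backward induction is lost).** Player 1 exits or enters. After entry, player 2 chooses Stop or Go. After Go, player 1 chooses $A$, which leads by a fair coin to $a_1$ or $a_2$, or he chooses $B$, which leads to $b$.

| | exit | Stop | $a_1$ | $a_2$ | $b$ |
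|---|---|---|---|---|---|
| $u_1$ | 10 | 20 | 1 | 1 | 0 |
| $u_2$ | 0 | 1 | 0 | 0 | 2 |

Backward induction gives $A$, Stop and entry. Suppose instead that player 1 expects Go, so that entry is a mistake. The cheapest Euclidean explanation of "enter, then $B$" lowers the exit by $5$ and raises $b$ by $5$, at squared distance $50$. The cheapest explanation of "enter, then $A$" lowers the exit by $6$ and raises both $a_1$ and $a_2$ by $3$, at squared distance $54$.

The worse plan thus has the nearer explanation. After entry player 2 expects $B$ and chooses Go, which confirms player 1's belief. Under the supremum norm the two distances are $5$ and $4.5$, and the reversal disappears.

We determine exactly when the failure in Example 1.2 is avoided. Both characterizations concern perfect-information games that may contain chance moves and have a unique backward induction solution.

The first is about distances, in the two-person probabilistic model of Perea and Roy. A symmetric norm yields backward induction in all these games if and only if, modulo constants, it is a multiple of the supremum norm (Theorem 4.1).

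The second replaces the distance by a prior. Each terminal payoff receives a small independent shock, seen only by the player concerned. The shocks have a common continuous distribution whose support is an unbounded interval. Theorem 4.2 gives a necessary and sufficient condition on its quantiles for all limit equilibria to follow backward induction. The same condition is necessary and sufficient for all limits to be sequential equilibria in every finite game with perfect recall. For a symmetric distribution $F$, it says that $-\log(1-F(x))$ is rapidly varying. No density proportional to $e^{-|x|^p}$ has tails thin enough.

The closest earlier work on the first question is Perea (2008). He derives backward induction from minimal revision of beliefs about preferences over outcomes, measuring revision by the number of pairwise rankings changed. We measure changes of cardinal utilities, allow lotteries, and identify all symmetric norms that work. The link between the supremum norm and conditional losses in Lemma 4.2 follows an idea of Mailath et al. (2005).

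The second question goes back to Harsanyi's (1973) perturbed games. Fudenberg et al. (1988) and Dekel and Fudenberg (1990) showed that refinements are fragile when the form of the small payoff uncertainty is left open. We fix its form to be i.i.d. and classify the distributions. Zauner (1999) used normal payoff disturbances to explain centipede experiments. McKelvey and Palfrey (1998) obtain sequential equilibria as limits of logit play, but there each shock is seen by a single agent and carries no information about later moves. Here an early deviation is evidence about the deviator's later payoffs. We know of no earlier version of either characterization.

Section 2 fixes notation for game trees. Section 3 introduces the two models with incomplete information. Section 4 states and proves the characterizations, and Section 5 contains concluding remarks. The lemmas are proved in Section 6.

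## 2 Game Trees with Complete Information

Consider a finite extensive game with perfect recall, terminal nodes $Z$ and utility functions $u_i\in\mathbb R^Z$. Chance moves are allowed and have positive probabilities. For a real vector $x$, write $\operatorname{osc}(x)=\max x-\min x$.

A *plan* of player $i$ specifies an action at each information set of $i$ that its own earlier actions allow. The set of plans is $C_i$. We write $C_i(h)$ for the plans that allow the information set $h$, $Z(c)$ for the terminal nodes consistent with the plan $c$, and $Z_h$ for the terminal nodes following $h$.

A *belief* of $i$ is a probability distribution $\mu$ on the opponents' plans. It has full support unless stated otherwise. Let $\omega(z)$ be the probability that chance and the opponents make all their moves on the path to $z$. For $v\in\mathbb R^Z$ and $c\in C_i$, put $v(c,\mu)=\sum_{z\in Z(c)}\omega(z)v(z)$. For $c\in C_i(h)$, put

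$$v(c\mid h)=\frac1{\omega(h)}\sum_{z\in Z(c)\cap Z_h}\omega(z)v(z),\qquad \omega(h)=\sum_{z\in Z(c)\cap Z_h}\omega(z).$$

The number $\omega(h)$ does not depend on $c$. We use three standard consequences of perfect recall.

(P1) If $c,c'\in C_i(h)$, we can *splice $c'$ into $c$ at $h$*. This gives a plan in $C_i(h)$ that follows $c'$ at and after $h$ and follows $c$ elsewhere. It changes the payoff by $\omega(h)[v(c'\mid h)-v(c\mid h)]$.

(P2) If $c\notin C_i(h)$, then $Z(c)\cap Z_h=\emptyset$.

(P3) For $c\ne c'$, let $H(c,c')$ be the nonempty collection of information sets that both plans allow and at which they differ. For each such $h$ we have $Z(c)\cap Z(c')\cap Z_h=\emptyset$, and
$$v(c,\mu)-v(c',\mu)=\sum_{h\in H(c,c')}\omega(h)\,[v(c\mid h)-v(c'\mid h)].$$

**Definition 2.1 (Regret).** Given a belief, the *regret* of $c\in C_i(h)$ at $h$ is
$$r(c,h)=\max_{c'\in C_i(h)}u_i(c'\mid h)-u_i(c\mid h).$$
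Let $\rho(c)$ be the largest regret of $c$ at an information set that it allows.

**Definition 2.2 (Generic game with perfect information).** A game with perfect information, possibly with chance moves, is *generic* if backward induction selects a unique action at every decision node.

Proper rationalizability refers to the static game whose choices are the plans. It requires common full belief that players are cautious and that, for each opponent's type they deem possible, they deem a better plan infinitely more likely than a worse one (see Liu, 2018, Section 2).

## 3 Models with Incomplete Information

### 3.1 Uncertainty described by a distance

In this subsection there are two players, $i$ and $j$.

**Definition 3.1 (Symmetric norm and range norm).** A *symmetric norm* $N$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes of the coordinates. We normalize $N(1,0,\dots)=1$. It is a *range norm* if there is $\lambda>0$ such that
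$$\min_{k\in\mathbb R}N(x-k\mathbf 1)=\lambda\operatorname{osc}(x)\quad\text{for all }n\text{ and all }x\in\mathbb R^n.$$

Thus a range norm agrees, modulo constants, with a multiple of the supremum norm. Every symmetric norm is monotone in the absolute values of the coordinates, so $N(x)\ge\|x\|_\infty$. The distance needed to explain a plan is
$$\delta_i(c,\mu)=\min\{N(v-u_i): v\in\mathbb R^Z,\ c\text{ is optimal for }v\text{ under }\mu\}.$$
The minimum exists because the feasible set is closed and contains $0$.

**Definition 3.2 (Epistemic model).** A model consists of finite type sets $\Theta_i$, utility functions $w_i(\theta_i)\in\mathbb R^Z$, and probability distributions $\beta_i(\theta_i)$ on $C_j\times\Theta_j$. A pair is *deemed possible* if it has positive probability. Two types of $j$ are *alike* if $\beta_j$ assigns them the same distribution. The conditions on a type $\theta_i$ are that, for every pair $(c_j,\theta_j)$ it deems possible:

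(a) *Caution.* Every plan of $j$ is deemed possible together with some type alike to $\theta_j$.

(b) *$\varepsilon$-centered belief.* Consider the pairs whose type is alike to $\theta_j$ and has a utility function strictly farther from $u_j$ than $w_j(\theta_j)$ is. Their total probability is at most $\varepsilon\beta_i(\theta_i)(c_j,\theta_j)$.

(c) *Nearest utilities.* The plan $c_j$ is optimal for $\theta_j$, and $w_j(\theta_j)$ is nearest to $u_j$ among the utility functions that make $c_j$ optimal under $\theta_j$'s belief.

These are the conditions of Perea and Roy (2017), with utilities restricted to $\mathbb R^Z$. In (b) we bound the total probability of the farther pairs, so that duplicating types cannot defeat the condition. If each plan is paired with only one type in each class of alike types, this amounts to the pairwise bound with $\varepsilon$ rescaled.

A type *expresses common full belief* in the conditions if they hold for it, for the types it deems possible, for the types those deem possible, and so on.

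**Definition 3.3 ($N$-rationalizability).** A plan of $i$ is *$N$-rationalizable* if, for every $\varepsilon>0$, it is optimal in some model for a type with utility function $u_i$ that expresses common full belief in (a)–(c).

We say that a belief $\mu_i$ *$\varepsilon$-follows* $\mu_j$ if $\mu_i(c')\le\varepsilon\mu_i(c)/|C_j|$ whenever $\delta_j(c,\mu_j)<\delta_j(c',\mu_j)$.

**Lemma 3.1 (Construction of models).** Let $\mathcal B_1,\mathcal B_2$ be finite sets of beliefs such that each member of $\mathcal B_i$ $\varepsilon$-follows some member of $\mathcal B_j$. Then every plan that is optimal for $u_i$ under a member of $\mathcal B_i$ is optimal for a type as in Definition 3.3, for this $\varepsilon$. Moreover, each player has an $N$-rationalizable plan.

### 3.2 Uncertainty described by a prior

Now allow any finite number of players. Let $F$ be a continuous distribution function whose support is an unbounded interval. Player $i$ privately observes
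$$v_i=u_i+\sigma\xi_i,$$
where $\sigma>0$ and the variables $\xi_i(z)$ are independent with distribution $F$. She then chooses a plan. Adding a constant to all shocks changes nothing, so we take the median of $F$ to be $0$. For $0<\alpha\le1/2$, write
$$U(\alpha)=F^{-1}(1-\alpha),\qquad L(\alpha)=F^{-1}(\alpha),\qquad W(\alpha)=U(\alpha)-L(\alpha).$$

Fix $R>\max_i\operatorname{osc}(u_i)$. The function $W$ decreases continuously from $\infty$ to $0$, so the equation $\sigma W(\alpha_\sigma)=R$ defines $\alpha_\sigma$. It tends to $0$ with $\sigma$.

**Definition 3.4 (Limit assessment).** A *$\sigma$-equilibrium* is a profile of full-support distributions $\mu_i\in\Delta(C_i)$ such that $\mu_i(c)$ is the probability that $c$ is optimal for $v_i$ against the product of the other distributions. It determines completely mixed behavior strategies and, by Bayes' rule, beliefs at all information sets. A *limit assessment* is a limit of these strategies and beliefs along a sequence $\sigma\to0$.

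**Lemma 3.2 (Equilibria).** Under every belief the optimal plan for $v_i$ is almost surely unique, and each plan is optimal with probability at least $\alpha_\sigma^{|Z|}$. For every $\sigma$ a $\sigma$-equilibrium exists. The $\sigma$-equilibria are exactly the distributions of plans in the Bayesian Nash equilibria of the perturbed game.

**Definition 3.5 (Tail condition).** $F$ satisfies (T) if, for every integer $k\ge2$,
$$\lim_{\alpha\to0}\frac{U(\alpha^k)-U(\alpha)}{U(\alpha)-L(\alpha)}=0.\tag{T}$$

The numerator is the extra height reached by one shock that is as rare as $k$ independent shocks above $U(\alpha)$. Condition (T) makes this negligible compared with the spread of the distribution at level $\alpha$.

## 4 Characterizations

We first confirm that neither model reproduces proper rationalizability.

**Proposition 4.1 (Separation from properness).** In Example 1.1, the only properly rationalizable guess is *right*. For every symmetric norm, the only $N$-rationalizable guess is *left*. For every $F$ as in Section 3.2, player 2 guesses *left* in every limit assessment.

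**Proof.** Whatever he believes, player 1 prefers entering only in *right* to the other two plans that enter. Caution and respect of preferences therefore make player 2 guess *right*.

Fix a belief of player 1, and let $u_1+x$ make optimal a plan that enters in *right*. Then $x\ne0$. Restrict $x$ to the three terminal nodes of *right*, halve it, and move it to the corresponding nodes of *left*. The resulting perturbation makes entering only in *left* optimal, and its norm is at most $N(x)/2$. By (a)–(c), plans that enter in *right* have at most $\varepsilon$ times the probability of plans that enter in *left*. So player 2 guesses *left*.

With shocks, entry requires a linear combination of shocks to exceed $1/\sigma$ in *left* and $2/\sigma$ in *right*. The two combinations have the same distribution. The posterior probability of *left* is therefore at least $3/4$, and the probability of that guess tends to $1$. $\square$

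### 4.1 Distances

**Theorem 4.1 (Characterization of the distances).** For a symmetric norm $N$, the following are equivalent.

(a) $N$ is a range norm.

(b) In every generic two-person game with perfect information, each player's backward induction plan is her unique $N$-rationalizable plan.

(c) In every such game, every pair of $N$-rationalizable plans induces the backward induction outcome.

By Lemma 4.1 below, the only $\ell_p$ norm that qualifies is $\ell_\infty$.

### 4.2 Priors

**Theorem 4.2 (Characterization of the priors).** For a continuous distribution $F$ whose support is an unbounded interval, the following are equivalent.

(a) $F$ satisfies (T).

(b) In every finite game with perfect recall, every limit assessment is a sequential equilibrium (Kreps and Wilson, 1982).

(c) In every generic two-person game with perfect information, every limit assessment induces the backward induction outcome.

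**Corollary 4.1 (Symmetric shocks).** If $F$ is also symmetric, these statements hold if and only if
$$\lim_{x\to\infty}\frac{\log(1-F(\lambda x))}{\log(1-F(x))}=\infty\quad\text{for every }\lambda>1.$$

**Proof.** Here $L=-U$, so (T) says that $U(\alpha^k)/U(\alpha)\to1$ for every $k$. With $x=U(\alpha)$, the inequality $U(\alpha^k)\le\lambda U(\alpha)$ is equivalent to $1-F(\lambda x)\le(1-F(x))^k$. $\square$

Normal, logistic, Laplace and Student shocks fail this test. The density proportional to $e^{-\cosh x}$ passes it.

Among asymmetric distributions, the Gumbel law $F(x)=\exp(-e^{-x})$ fails (T), since the ratio tends to $k-1$. Its mirror image satisfies (T), as does every distribution in our class that is bounded above.

### 4.3 Proof of Theorem 4.1

Let $\varphi(n)$ be the norm of a vector of $n$ ones.

**Lemma 4.1 (Range norms).** $N$ is a range norm if and only if $\varphi(n)=\varphi(2)$ for all $n\ge2$.

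**Lemma 4.2 (Distance equals regret).** If $N$ is a range norm with constant $\lambda$, then $\delta_i(c,\mu)=\lambda\rho(c)$.

**Lemma 4.3 (Belief in optimal continuation).** Let $N$ be a range norm, and consider any two-person game with perfect recall. Suppose $\theta_i$ expresses common full belief in the conditions of Definition 3.2, and let $h$ be an information set of $j$. Conditional on $C_j(h)$, the type $\theta_i$ assigns probability at least $1-\varepsilon$ to pairs $(c_j,\theta_j)$ with $r(c_j,h)=0$. Regret is computed from $u_j$ and the belief of $\theta_j$.

Both converses use the following family $G(m,n,\eta,\gamma)$, where $0<\eta\le1/9$ and $0<\gamma<1$. Player 1 takes one of $m$ exits $o_1,\dots,o_m$, or enters. After entry, player 2 chooses Stop, which leads to $s$, or Go. After Go, player 1 chooses $A$, which leads to a uniform lottery over $a_1,\dots,a_n$, or $B$, which leads to $b$.

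| | $o_\ell$ | $s$ | $a_\ell$ | $b$ |
|---|---|---|---|---|
| $u_1$ | $1$ | $2$ | $\eta$ | $0$ |
| $u_2$ | $0$ | $\gamma$ | $0$ | $1$ |

The game is generic, and its backward induction outcome is $s$. We also write $A$ and $B$ for the two plans that enter. A belief of player 1 is the probability $p$ of Stop. If $p\le\eta$, entering is worth at most $3\eta<1$, so the exits are optimal for $u_1$.

**Lemma 4.4 (A worse plan with a nearer explanation).** If $N$ is not a range norm, there are $m,n,\eta$ and numbers $d_B<d_A$ such that, for all $p\in[0,\eta]$:

(i) some utility function within distance $d_B$ of $u_1$ makes $B$ uniquely optimal;

(ii) every utility function that makes $A$ optimal is at distance at least $d_A$ from $u_1$.

**Proof of Theorem 4.1.** (a)$\Rightarrow$(b). Fix a generic game. By continuity, every sufficiently small $\varepsilon$ has the following property at each decision node $h$. If the mover gives conditional probability at least $1-\varepsilon$ to the backward induction action at every later node of the opponent, then every plan with zero regret at $h$ takes the backward induction action at $h$.

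Take a type as in Definition 3.3, together with all types reachable from it through beliefs. We claim that each of them gives conditional probability at least $1-\varepsilon$ to the backward induction action at every node of the opponent. Argue from the end of the tree. Suppose the claim holds at all nodes after a node $h$ of $j$. Then, for each of these types of $j$, zero regret at $h$ implies the backward induction action there. Lemma 4.3 now gives the claim at $h$.

By (P1), a plan optimal for $u_i$ has zero regret at every node it allows. Hence only the backward induction plan can be $N$-rationalizable, and by Lemma 3.1 it is.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose $N$ is not a range norm. Take $m,n,\eta$ from Lemma 4.4, $\gamma=1/2$, and any $\varepsilon\le\eta$. Let $\mu_1$ give Stop probability $\varepsilon/(2+\varepsilon)$, and let $\mu_2$ be a belief that $\varepsilon$-follows $\mu_1$.

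Lemma 4.4 gives $\mu_2(A)\le\varepsilon\mu_2(B)$, so Go is uniquely optimal for $u_2$. Thus $\delta_2(\mathrm{Go},\mu_2)=0<\delta_2(\mathrm{Stop},\mu_2)$, and $\mu_1$ $\varepsilon$-follows $\mu_2$. By Lemma 3.1, the exits and Go are $N$-rationalizable. They do not lead to $s$. $\square$

### 4.4 Proof of Theorem 4.2

**Lemma 4.5 (Optimal continuation under shocks).** Suppose $F$ satisfies (T). Fix a game, an information set $h$ of player $i$, and $\eta>0$. Let $c$ be the optimal plan for $v_i$. Then, uniformly over all beliefs of $i$,
$$\Pr\big(r(c,h)\ge\eta\ \big|\ c\in C_i(h)\big)\to0\quad\text{as }\sigma\to0.$$

The uniformity is essential, since equilibrium beliefs vary with $\sigma$ and approach the boundary of the simplex.

**Lemma 4.6 (A worse plan that is not much rarer).** Suppose $F$ violates (T). There are $m,n,\eta$, a constant $K>0$ and a sequence $\sigma\to0$ along which, in $G(m,n,\eta,\gamma)$ and for all $p\in[0,\eta]$,
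$$\Pr(B\text{ is optimal for }v_1)>0,\qquad \Pr(A\text{ is optimal for }v_1)\le K\Pr(B\text{ is optimal for }v_1).$$
None of these choices depends on $\gamma$.

**Proof of Theorem 4.2.** (a)$\Rightarrow$(b). A limit assessment is consistent by construction. In a $\sigma$-equilibrium, player $i$'s continuation value at $h$, computed with $u_i$, is the average of $u_i(c\mid h)$ under $\mu_i(\cdot\mid C_i(h))$. By Lemma 4.5, its shortfall from the best continuation value tends to $0$. Continuation values are continuous in the assessment, so the limit is sequentially rational.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose (T) fails. Take the game and the sequence from Lemma 4.6, with $\gamma=1/(2K+2)$. Given $p\in[0,\eta]$, let player 1 respond optimally. Conditional on entry, he plays $B$ with probability at least $2\gamma$. For $u_2$, Go is then better than Stop by at least $\gamma$. Hence player 2's optimal response is Stop with a probability $f_\sigma(p)$ satisfying
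$$0<f_\sigma(p)\le\Pr\big(\sigma\operatorname{osc}(\xi_2)\ge\gamma\big).$$
The first inequality holds because the support of $F$ is unbounded.

The function $f_\sigma$ is continuous, because ties have probability zero. For small $\sigma$ it maps $[0,\eta]$ into itself. A fixed point is positive and defines a $\sigma$-equilibrium. In these equilibria exiting is better than entering, for $u_1$, by at least $1-3\eta$. So player 1 exits with probability tending to $1$. A convergent subsequence gives a limit assessment whose outcome is not $s$. $\square$

## 5 Concluding Remarks

### 5.1 The role of chance moves

The counterexamples rely on the fact that a lottery is harder to make attractive than a single outcome. Without lotteries, the familiar distributions behave well. Put $S=1-F$.

**Proposition 5.1 (Games without chance moves).** Let $F$ be as in Section 3.2, and suppose $-\log S(x)$ is regularly varying at $+\infty$ with positive index. In every generic game with perfect information and no chance moves, every limit assessment follows backward induction.

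The proof is in Section 6. The hypothesis covers normal, logistic, Laplace and Gumbel shocks. We do not claim that it is necessary.

### 5.2 The lexicographic model

Liu (2018, Example 3.1) shows that a nearest utility function need not exist under lexicographic beliefs. She assumes instead that better choices are supported by nearer utilities. This stipulates the relation that fails in our examples, so our results do not contradict hers.

One could retain minimality in her model by asking for it approximately. Keep her caution and her $u$-centered belief, which says that, among alike types, a nearer utility function is infinitely more likely than a farther one. Require also that each plan deemed possible be optimal for its type, at a distance within $\zeta>0$ of the infimum for that plan and that lexicographic belief. Then even range norms fail.

**Proposition 5.2 (Lexicographic beliefs).** For every symmetric norm there is a generic two-person game with perfect information with the following property. For every $\zeta>0$, some outcome other than the backward induction outcome results from plans that are optimal for types with the original utilities expressing common full belief in these three conditions.

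**Proof.** As in the proof of Lemma 3.1, use one type for each plan and give all types of a player the same belief. Let player 2's belief have three levels: the exits, then $B$, then $A$.

If $N$ is not a range norm, take the game of Lemma 4.4 and let player 1's belief be (Go, Stop). The exits and Go are optimal for the original utilities. By Lemma 4.4 with $p=0$, the infimum for $B$ is smaller than that for $A$. So we can choose almost nearest utilities in this order, and both beliefs are $u$-centered.

If $N$ is a range norm, take the tree with $m=n=1$. On $(o,s,a,b)$ put $u_1=(2,0,4,3)$ and $u_2=(0,1,2,0)$. The backward induction outcome is $a$. Let player 1's belief be (Stop, Go). The exit and Stop are optimal for the original utilities.

Either entering plan requires $v(s)\ge v(o)$, and hence $\operatorname{osc}(v-u_1)\ge2$. This bound is attained for $A$ by $(1,1,4,3)$ and for $B$ by $(1,1,3,4)$. After adding suitable constants, these are nearest utility functions at equal distance from $u_1$. Both beliefs are again $u$-centered. $\square$

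The positive half of Theorem 4.1 thus depends on every continuation having positive probability.

### 5.3 Scope of the counterexamples

The equal payoffs in $G(m,n,\eta,\gamma)$ are inessential. The distances $\delta_1$ are Lipschitz in $u_1$, and the payoff comparisons in the proof of Lemma 4.6 have margins of at least $\eta$. So both failures persist under small changes of $u$, and all payoffs can be made distinct. The counterexamples show that another outcome becomes possible. They do not show that the backward induction outcome is excluded.

## 6 Proofs

**Proof of Lemma 3.1.** Take a type $\theta(c,\mu)$ for each $c\in C_i$ and $\mu\in\mathcal B_i$. Give it a utility function attaining $\delta_i(c,\mu)$. For each $\mu\in\mathcal B_i$, fix some $\mu'\in\mathcal B_j$ that $\mu$ $\varepsilon$-follows. Let $\theta(c,\mu)$ assign probability $\mu(c_j)$ to $(c_j,\theta(c_j,\mu'))$.

The types it deems possible are all alike, and conditions (a)–(c) hold by construction. If $c$ is optimal for $u_i$ under $\mu$, the utility function of $\theta(c,\mu)$ is $u_i$. This proves the first statement.

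For the second, attach to each weak order on $C_j$ a belief of $i$ in which each plan has at most $\varepsilon/|C_j|$ times the probability of any plan ranked strictly before it. Map each of these finitely many beliefs $\mu_j$ to the belief of $i$ attached to the order induced by $\delta_j(\cdot,\mu_j)$. This map has a cycle, and the beliefs on the cycle form suitable sets $\mathcal B_1,\mathcal B_2$. Finally, there are finitely many plans and the conditions weaken as $\varepsilon$ grows. So for each player one plan works for all $\varepsilon$. $\square$

**Proof of Lemma 3.2.** The payoff difference between two distinct plans is a nonconstant affine function of independent atomless variables. It is therefore almost surely nonzero.

Let $E_c$ be the event that $\xi_i>U(\alpha_\sigma)$ on $Z(c)$ and $\xi_i<L(\alpha_\sigma)$ elsewhere. It has probability $\alpha_\sigma^{|Z|}$. On this event $v_i$ is larger at every node in $Z(c)$ than at every node outside it. By (P3), $c$ is then uniquely optimal.

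The response map is consequently a continuous self-map of the nonempty compact convex set of profiles with all probabilities at least $\alpha_\sigma^{|Z|}$. Brouwer's theorem gives a $\sigma$-equilibrium, and every $\sigma$-equilibrium plainly comes from a Bayesian Nash equilibrium.

Conversely, take a Bayesian Nash equilibrium and a terminal node $z$. Choose plans $c_i$ with $z\in Z(c_i)$. Formula (P3) remains valid without full support if terms with $\omega(h)=0$ are omitted. So on $E_{c_i}$, every best reply agrees with $c_i$ at each information set that both allow and that has $\omega(h)>0$. Induction along the path to $z$ shows that every node on it is reached with positive probability. Thus all weights $\omega(z)$ are positive, the preceding arguments apply, and the distributions of plans form a $\sigma$-equilibrium. $\square$

**Proof of Lemma 4.1.** Let $x\in\mathbb R^n$ with $n\ge2$. Monotonicity, a sign change, and averaging over a transposition give
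$$N(x)\ge N(\max x,-\min x)\ge\varphi(2)\operatorname{osc}(x)/2.$$
The same lower bound holds for every $x-k\mathbf 1$. For $k=(\max x+\min x)/2$, monotonicity gives $N(x-k\mathbf 1)\le\varphi(n)\operatorname{osc}(x)/2$. This proves sufficiency.

Conversely, let $x$ have $n$ entries equal to $1$ and $n$ equal to $-1$. The function $k\mapsto N(x-k\mathbf 1)$ is convex and even, so its minimum is $\varphi(2n)$. For a range norm this equals $2\lambda$ for all $n$. Since $\varphi$ is nondecreasing, it is constant from $2$ on. $\square$

**Proof of Lemma 4.2.** Adding a constant to $v$ does not affect optimality. So it suffices to show that the least value of $\operatorname{osc}(v-u_i)$, over functions $v$ making $c$ optimal, is $\rho(c)$.

If $c$ is optimal for $v$, then (P1) gives $v(c\mid h)\ge v(c'\mid h)$ whenever $c,c'\in C_i(h)$. Hence $u_i(c'\mid h)-u_i(c\mid h)\le\operatorname{osc}(v-u_i)$, which is the lower bound.

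For the upper bound, take $v=u_i+\rho(c)\mathbf 1_{Z(c)}$. For each $h\in H(c,c')$,
$$v(c\mid h)-v(c'\mid h)=u_i(c\mid h)+\rho(c)-u_i(c'\mid h)\ge0.$$
By (P3), $c$ is optimal for $v$. $\square$

**Proof of Lemma 4.3.** Fix a class of alike types deemed possible by $\theta_i$. Their common belief $\mu$ about plans has full support, by caution. Let $c^*$ maximize $u_j(\cdot,\mu)$ over $C_j(h)$. We claim that
$$c\in C_j(h),\ r(c,h)>0\quad\Longrightarrow\quad\rho(c^*)<\rho(c).\tag{1}$$

Let $g$ be an information set allowed by $c^*$. If $g$ does not strictly precede $h$, splicing at $g$ keeps $c^*$ in $C_j(h)$. So $r(c^*,g)=0<\rho(c)$.

If $g$ strictly precedes $h$, improve $c$ by splicing at $h$ and call the result $c'$. Then $u_j(c'\mid g)>u_j(c\mid g)$. Splicing $c'$ into $c^*$ at $g$ gives a plan in $C_j(h)$, so $u_j(c^*\mid g)\ge u_j(c'\mid g)$. Hence $r(c^*,g)<r(c,g)\le\rho(c)$. This proves (1).

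By caution, $\theta_i$ deems possible a pair $(c^*,\theta^*)$ in the class. By (1), Lemma 4.2 and condition (c), every pair in the class whose plan allows $h$ and has positive regret there has a farther utility function than $\theta^*$. By (b), these pairs have total probability at most $\varepsilon\beta_i(\theta_i)(c^*,\theta^*)$. Since $c^*\in C_j(h)$, summing over the classes proves the lemma. $\square$

**Proof of Lemma 4.4.** Define
$$\psi(m,n)=\min_{t\in\mathbb R}N(\underbrace{1-t,\dots,1-t}_{m},\underbrace{t,\dots,t}_{n}).$$
By monotonicity, the minimum is attained in $[0,1]$. The function $\psi$ is symmetric, and averaging gives $\psi(n,n)=\varphi(2n)/2$. By Lemma 4.1, $\psi(1,1)<\psi(n,n)$ for some $n$. Hence $\psi(1,1)<\psi(1,n)$ or $\psi(n,1)<\psi(n,n)$. Choose $m\in\{1,n\}$ with $\psi(m,1)<\psi(m,n)$.

Let $t\in[0,1]$ attain $\psi(m,1)$. Lower every exit by $1-t$ and raise $b$ by $t+2\eta$. An exit is now worth $t$. The plan $B$ is worth $2p+(1-p)(t+2\eta)\ge t+2\eta$, and it is strictly better than $A$. So (i) holds with $d_B=\psi(m,1)+2\eta$.

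Next suppose $A$ is optimal for $u_1+x$. Let $\bar x_o$ and $\bar x_a$ be the averages of $x$ over the exits and over the lottery nodes. Then
$$p(2+x(s))+(1-p)(\eta+\bar x_a)\ge1+\bar x_o,$$
so $\bar x_a-\bar x_o\ge1-3\eta-2\eta N(x)$. Discarding the other coordinates and averaging within each of the two groups gives $N(x)\ge\psi(m,n)(\bar x_a-\bar x_o)$. So (ii) holds with
$$d_A=\frac{(1-3\eta)\,\psi(m,n)}{1+2\eta\,\psi(m,n)}.$$
For small $\eta$ we have $d_B<d_A$. $\square$

**Proof of Lemma 4.5.** Write $\nu=|Z|$, $\alpha=\alpha_\sigma$ and $\xi=\xi_i$. Fix an integer $k>\nu$.

*Step 1: a quantile estimate.* For all sufficiently small $\sigma$,
$$U(q^k)\le U(q)+\eta/\sigma\quad\text{whenever }\alpha^{\nu+1}\le q<1/2.\tag{2}$$
To see this, use (T) to choose $q_0<1/2$ such that $U(q^k)-U(q)\le(\eta/R)W(q)$ for $q\le q_0$. There are three ranges.

- For $q\ge q_0$, the difference $U(q^k)-U(q)$ is at most the constant $U(q_0^k)$.
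- For $\alpha\le q\le q_0$, it is at most $(\eta/R)W(\alpha)=\eta/\sigma$.
- For $\alpha^{\nu+1}\le q\le\alpha$, it is at most $U(\alpha^{k(\nu+1)})-U(\alpha)$. By (T) this is $o(W(\alpha))=o(1/\sigma)$.

*Step 2: reaching $h$ is a threshold event.* Fix a belief and condition on the shocks outside $Z_h$. Put
$$V=\max_{c\in C_i(h)}v_i(c\mid h)-\max_{c\in C_i(h)}u_i(c\mid h).$$
By (P1), the best payoff in $C_i(h)$ is $\omega(h)V$ plus a term fixed by the conditioning. By (P2), the best payoff outside $C_i(h)$ is fixed by the conditioning. So, up to a null event, the optimal plan allows $h$ exactly when $V\ge\tau$. Here $\tau\in[-\infty,\infty)$ depends only on the belief and the shocks outside $Z_h$.

An optimal plan that allows $h$ maximizes $v_i(\cdot\mid h)$. Let $M$ be the event that some maximizer of $v_i(\cdot\mid h)$ has regret at least $\eta$ at $h$. Put $q=S(\tau/\sigma)$, where $S=1-F$, and $\pi_\sigma=\Pr(\sigma\operatorname{osc}(\xi)\ge\eta)$. Then $\pi_\sigma\to0$. Conditionally on the outside shocks,
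$$q^\nu\le\Pr(V\ge\tau)\le\nu q,\qquad \Pr(M,V\ge\tau)\le\nu S\Big(\frac{\tau+\eta}\sigma\Big),\qquad\Pr(M)\le\pi_\sigma.\tag{3}$$

Indeed, $v_i(c\mid h)-u_i(c\mid h)$ is a weighted average of the numbers $\sigma\xi(z)$ for $z\in Z_h$. So $V\ge\tau$ holds if all these numbers are at least $\tau$, and only if one of them is. If $M$ also holds, one of them must be at least $\tau+\eta$. Finally, $M$ requires two such averages to differ by at least $\eta$.

*Step 3: combining the estimates.* Again there are three ranges.

- If $q\ge1/2$, then (3) gives $\Pr(M,V\ge\tau)\le2^\nu\pi_\sigma\Pr(V\ge\tau)$.
- If $\alpha^{\nu+1}\le q<1/2$, then $\tau/\sigma=U(q)$. By (2) and (3), $\Pr(M,V\ge\tau)\le\nu q^k\le\nu2^{\nu-k}\Pr(V\ge\tau)$.
- If $q<\alpha^{\nu+1}$, then $\Pr(M,V\ge\tau)\le\nu\alpha^{\nu+1}$.

Integrate over the outside shocks. By Lemma 3.2, the optimal plan allows $h$ with probability at least $\alpha^\nu$. Therefore
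$$\Pr\big(r(c,h)\ge\eta\mid c\in C_i(h)\big)\le2^\nu\pi_\sigma+\nu2^{\nu-k}+\nu\alpha.$$
Neither this bound nor the range of $\sigma$ in (2) depends on the belief. Let $\sigma\to0$ and then $k\to\infty$. $\square$

**Proof of Lemma 4.6.** Since (T) fails, there are $k\ge2$, $\lambda\in(0,1)$ and a sequence $\alpha\to0$ with
$$U(\alpha^k)-U(\alpha)\ge\lambda D,\qquad\text{where } D=U(\alpha^k)-L(\alpha).$$
Along it $D\to\infty$. Fix $\eta=\lambda/9$, an integer $J\ge1+2/(\lambda\eta)$, $m=kJ$, and an integer $n\ge2m/\eta$.

*Step 1: choosing $\sigma$.* Take $\alpha$ so small that $\alpha^{1/J}\le1/2$. The numbers $L(\alpha^{j/J})$, $j=1,\dots,J$, lie in $[-D,0]$. So some $j\le J-1$ satisfies
$$L(\alpha^{j/J})-L(\alpha^{(j+1)/J})\le D/(J-1).$$
Put
$$\sigma=\frac{1+\eta}{U(\alpha^k)-L(\alpha^{j/J})}.$$
The denominator lies between $\lambda D$ and $D$. Hence $1\le\sigma D\le2/\lambda$, and $\sigma\to0$. Define
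$$x=\sigma U(\alpha^k),\quad x'=\sigma U(\alpha),\quad y=\sigma L(\alpha^{j/J}),\quad y'=\sigma L(\alpha^{(j+1)/J}).$$
Then
$$x=1+y+\eta\le2,\qquad0\le x'\le x-9\eta,\qquad y'\ge y-\eta.\tag{4}$$

Write $e=\sigma\xi_1$, and let $\bar e$ be its average over $a_1,\dots,a_n$. The exit $o_\ell$ is worth $1+e(o_\ell)$. The plans $A$ and $B$ are worth, respectively,
$$p(2+e(s))+(1-p)(\eta+\bar e)\qquad\text{and}\qquad p(2+e(s))+(1-p)e(b).$$
Set $P_1=\alpha^{k(j+1)}$ and $P_2=S(2/\sigma)$.

*Step 2: a lower bound for $B$.* Suppose $e(s)\ge0$ and all $e(a_\ell)\le0$. This has probability $2^{-n-1}$. By (4), $B$ is then optimal in each of the following cases.

- $e(b)\ge x$ and all $e(o_\ell)\le y$. This has probability $\alpha^k\alpha^{mj/J}=P_1$. Here $B$ is worth at least $x$, and each exit at most $x-\eta$.
- $e(b)>2$ and all $e(o_\ell)\le0$. This has probability $2^{-m}P_2$. Here $B$ is worth at least $2$, and each exit at most $1$.

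In both cases $B$ beats $A$, because $e(b)\ge9\eta$. Thus
$$\Pr(B\text{ is optimal})\ge2^{-m-n-1}\max(P_1,P_2)>0.\tag{5}$$

*Step 3: an upper bound for $A$.* Consider three events.

- All $e(o_\ell)\le y'$. This has probability $\alpha^{m(j+1)/J}=P_1$.
- One of $e(s),e(a_1),\dots,e(a_n)$ exceeds $2$. This has probability at most $(n+1)P_2$.
- At least $m$ of the $e(a_\ell)$ exceed $x'$. This has probability at most $2^n\alpha^m\le2^nP_1$.

Suppose none of them occurs. Then some exit is worth more than $1+y'\ge x-2\eta$. Also $\bar e\le x'+2m/n\le x'+\eta$, so $A$ is worth at most
$$4p+x'+2\eta\le x'+6\eta\le x-3\eta.$$
Hence $A$ is not optimal. It follows that
$$\Pr(A\text{ is optimal})\le(2^n+n+2)\max(P_1,P_2).$$
Together with (5), this proves the lemma with $K=2^{m+n+1}(2^n+n+2)$. $\square$

**Proof of Proposition 5.1.** Take a convergent sequence of $\sigma$-equilibria and argue from the end of the tree. Suppose behavior at every node after $h$ converges to backward induction. For small $\sigma$, the optimal continuation at $h$ for the mover's original utility is then the backward induction one. It reaches one fixed terminal node with conditional probability $\chi_\sigma\to1$. Moreover, for some fixed $\eta>0$, every plan taking another action at $h$ has regret at least $\eta$. It remains to prove the conclusion of Lemma 4.5 at $h$ along this sequence.

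Use the notation of that proof. Step 2, including (3), does not use (T). Requiring shocks above $R/\sigma$ on $Z(c)$ and below $0$ elsewhere shows that each plan $c$ has probability at least $2^{-\nu}S(R/\sigma)^\nu$. By regular variation, we can fix $\Lambda$ with
$$S(\Lambda/\sigma)=o\big(S(R/\sigma)^\nu\big).$$
By (3), thresholds $\tau>\Lambda$ therefore make a vanishing contribution to the conditional probability. Thresholds $\tau\le0$ contribute at most $2^\nu\pi_\sigma$, as before.

For $0<\tau\le\Lambda$, require a shock of at least $\tau/(\chi_\sigma\sigma)$ at the fixed terminal node and nonnegative shocks elsewhere in $Z_h$. This gives
$$\Pr(V\ge\tau)\ge2^{-\nu}S\big(\tau/(\chi_\sigma\sigma)\big).$$
Fix $\kappa$ with $\Lambda/(\Lambda+\eta)<\kappa<1$, and put $x=(\tau+\eta)/\sigma$. For small $\sigma$ we have $\tau/(\chi_\sigma\sigma)\le\kappa x$. By (3),
$$\Pr(M\mid V\ge\tau)\le\nu2^\nu\,\frac{S(x)}{S(\kappa x)}.$$
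Since $x\ge\eta/\sigma$, regular variation makes the right side tend to $0$ uniformly in $\tau$. This completes the induction. $\square$
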